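\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{ppn}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[A Converse to the Minimax Inequality]{A Converse to the Minimax
Inequality for the Percentile Bootstrap of Finite-Dimensional Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sensitivity analysis reports bounds that are usually not smooth functions of
the data distribution. Zhao, Small and Bhattacharya used a minimax inequality
to show that the percentile bootstrap gives a valid upper confidence limit when
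the bound is a supremum of smooth estimands. We ask how far this can be
extended. We consider Lipschitz bounds that depend on finitely many regularly
estimated parameters and increase at a linear rate in some direction, and we
require locally uniform asymptotic coverage. The worst coverage over nonsingular
covariance matrices is then either nominal or zero. It is nominal exactly when
the bound is asymptotically a supremum of monotone functions of smooth
estimands. For one covariance matrix and one level, validity forces the local
sublevel sets to be mean convex. This gives the same characterization for
piecewise smooth bounds and in dimension two. In dimension three we construct
other bounds for which the method is valid at all confidence levels of at least
one half, for all covariance matrices whose condition number is below a
prescribed constant. Finally, for suprema, and at confidence and power of at
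least one half, the minimax inequality costs at most half of the sample relative
to the union of Wald intervals. This constant is sharp.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Conclusions drawn from observational studies and incomplete data rest on
assumptions that the data cannot check. Since \citet{cornfield}, the usual
response has been to relax such an assumption by a stated amount and to report
the range of values that the estimand could then take \citep{rosenbaum,tan}.
The endpoints of the range are values of optimization problems. They tend to
have kinks where the optimizer is not unique, and at a kink the bootstrap is
inconsistent \citep{dumbgen,fang}.

\citet{zsb}, henceforth ZSB, found that inconsistency need not prevent coverage.
Their upper bound is a supremum $\sup_h\mu^{(h)}$ of inverse probability
weighting (IPW) estimands, one for each sensitivity model $h$. Writing $Q$ for a
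bootstrap quantile and $\hat\mu^{(h)*}$ for a resampled estimate, they used the
minimax inequality
\begin{equation}\label{eq:minimax}
Q_{1-\alpha}\Big(\sup_h\hat\mu^{(h)*}\Big)\ \ge\
\sup_h Q_{1-\alpha}\big(\hat\mu^{(h)*}\big).
\end{equation}
The right side is a valid upper limit because each $\mu^{(h)}$ is smooth, and the
left side is easy to compute. ZSB pointed to other partially identified problems
as further applications. The argument has since been adapted to balancing
weights \citep{soriano} and to difference-in-differences \citep{ye}.

However, not every bound is a supremum of this kind. Sharp bounds impose
constraints that depend on the data distribution \citep{dorn}, so they can
involve minima as well as maxima. A pure minimum is known to cause trouble
\citep{clr}. When both are present, one might hope that their biases offset each
other, or that a more extreme quantile would restore coverage. We know of no
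earlier necessary and sufficient condition that decides when this happens.

In this paper we give such conditions. Throughout, the bound is $f(\theta)$,
where $\theta\in\R^d$ has a regular estimator with nonsingular asymptotic
covariance $\Sigma$. The function $f$ is Lipschitz and increases at a linear rate
in some direction; it need not have directional derivatives. Validity means
asymptotic coverage along every sequence of parameters tending to a given point.
We call $f$ an \emph{asymptotic union bound} if all its local limits are suprema
of monotone functions of linear forms, which is the structure used in
\eqref{eq:minimax}. The results are as follows.

\begin{enumerate}
\item The infimum over $\Sigma$ of the asymptotic coverage is $1-\alpha$ for
asymptotic union bounds and zero for all other bounds
(Theorem~\ref{thm:main}). So ZSB's condition cannot be weakened further in a
theorem that places no restriction on $\Sigma$, whichever fixed quantile is used.

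\item Validity for one $\Sigma$ at one level forces the local sublevel sets of
$f$ to have nonnegative mean curvature. If $f$ is piecewise smooth or $d\le2$,
it again forces $f$ to be an asymptotic union bound. In every dimension, the
upper and lower limits are both valid only when both are asymptotically exact
(Theorem~\ref{thm:single}).

\item For a given $\Sigma$, a form of \eqref{eq:minimax} holds for all
$\alpha\le1/2$ exactly when the asymptotic median of the plug-in estimator is
never below the truth (Theorem~\ref{thm:median}). From $d=3$ on, this gives
bounds that are not asymptotic union bounds but are covered for all
$\alpha\le1/2$ and all $\Sigma$ with condition number below a prescribed
constant (Theorem~\ref{thm:example}).

\item For asymptotic union bounds and $\alpha\le1/2$, the percentile bootstrap is
asymptotically at least as powerful as the union of Wald limits computed from
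half of the sample, whenever the latter has power at least $1/2$. No larger
fraction works in all dimensions (Theorem~\ref{thm:half}).
\end{enumerate}

Section~\ref{sec:background} sets up the problem and Section~\ref{sec:union}
defines asymptotic union bounds. The converse results are in
Section~\ref{sec:coverage}, and the last two items are treated in
Section~\ref{sec:extensions}. Section~\ref{sec:discussion} discusses related
work and limitations. Section~\ref{sec:example} applies the results to sharp
bounds in the marginal sensitivity model. All proofs are in
Appendix~\ref{sec:proofs}.

\section{Bootstrapping a Bound: Background and Notation}
\label{sec:background}

We observe $n$ independent draws from $\P_\theta$, where $\theta$ lies near a
point $\theta_0\in\R^d$. The target is $f(\theta)$ for a known measurable
function $f$. Let $\hat\theta_n$ be an estimator and $\hat\theta_n^*$ its
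bootstrap version. For $\alpha\in(0,1)$, the upper percentile limit is
\[
U_n=Q_{1-\alpha}\big(f(\hat\theta_n^*)\big),
\]
where the quantile is conditional on the data. Thus $\alpha$ is a one-sided error
rate. We write $\Phi$ and $\varphi$ for the standard normal distribution
function and density, and put $z=\Phi^{-1}(1-\alpha)$.

\begin{assumption}[Lipschitz bound without a critical point]\label{as:f}
On a ball around $\theta_0$ the function $f$ is Lipschitz, and there is a vector
$v$ such that $f(\theta+tv)\ge f(\theta)+t$ whenever $t\ge0$ and both points lie
in the ball.
\end{assumption}

For a $C^1$ function this says that $\nabla f(\theta_0)\ne0$, the usual condition
for the delta method.

\begin{assumption}[Regular estimator]\label{as:clt}
There is a positive definite matrix $\Sigma$ with the following property. For
every $\theta_n\to\theta_0$, under $\P_{\theta_n}$, the vector
$\sqrt n(\hat\theta_n-\theta_n)$ converges in distribution to $N(0,\Sigma)$, and
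the conditional law of $\sqrt n(\hat\theta_n^*-\hat\theta_n)$ converges weakly
to $N(0,\Sigma)$ in probability.
\end{assumption}

Every $\Sigma\succ0$ occurs, for instance for the mean of $N(\theta,\Sigma)$
data. The assumption also holds for the free cell frequencies of a multinomial
with positive cell probabilities. Our results apply to any resampling scheme or
posterior distribution that satisfies it.

\begin{defn}[Validity]\label{def:valid}
The asymptotic coverage at $\theta_0$ is
\[
C(\alpha,\Sigma)=\inf_{\theta_n\to\theta_0}\ \liminf_{n\to\infty}\
\P_{\theta_n}\big\{f(\theta_n)\le U_n\big\}.
\]
The limit $U_n$ is \emph{valid} at $(\alpha,\Sigma)$ if
$C(\alpha,\Sigma)\ge1-\alpha$.
\end{defn}

Lemma~\ref{lem:limit} shows that $C$ depends on the sampling model only through
$\Sigma$. For $\alpha\le1/2$ we also use the benchmark
\begin{equation}\label{eq:V}
V_n=\sup\big\{f(\theta):\
n(\theta-\hat\theta_n)^\top\Sigma^{-1}(\theta-\hat\theta_n)\le z^2\big\}.
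\end{equation}
Suppose $f=\sup_h\mu^{(h)}$ and the $\mu^{(h)}$ have uniformly bounded second
derivatives. By Taylor's theorem, $V_n$ is then within $O(1/n)$ of the supremum
of the Wald limits for the $\mu^{(h)}$. This is the union method, which ZSB set
aside because of its computational cost.

\begin{remark}\label{rmk:zsb}
In ZSB's missing data problem, $A$ indicates that the outcome $Y$ is observed,
$X$ is a covariate vector, and
\[
\mu^{(h)}=\frac{\E[AY(1+e^{h(X,Y)-\beta^\top X})]}
{\E[A(1+e^{h(X,Y)-\beta^\top X})]}.
\]
Here $\beta$ is the population logistic regression coefficient of $A$ on $X$,
and $h$ ranges over a set of functions bounded by $\log\Lambda$. Suppose $Y$ is
binary, $X$ takes finitely many values that span its space, and all observable
cells have positive probability. Let $\theta$ be the free cell probabilities.
The $\mu^{(h)}$ then have uniformly bounded first and second derivatives near
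$\theta_0$. Assumption~\ref{as:f} holds with a direction $v$ that moves
respondents from $Y=0$ to $Y=1$ and leaves the law of $(A,X)$ unchanged.
\end{remark}

\section{Asymptotic Union Bounds}
\label{sec:union}

The bootstrap explores $f$ on neighborhoods of radius about $n^{-1/2}$. To
describe $f$ at that scale, put
\[
f_{\theta,r}(u)=\{f(\theta+ru)-f(\theta)\}/r .
\]

\begin{defn}[Tangent]
A \emph{tangent} of $f$ is a locally uniform limit $F$ of $f_{\theta_k,r_k}$,
where $\theta_k\to\theta_0$ and $r_k\downarrow0$. The set $\{F<0\}$ is called a
\emph{tangent set}.
\end{defn}

The base points $\theta_k$ may move, so a tangent need not be homogeneous.

\begin{defn}[Asymptotic Union Bound]\label{def:union}
The function $f$ is an \emph{asymptotic union bound} at $\theta_0$ if every
tangent can be written as $F(u)=\sup_h\tau_h(\nu_h^\top u)$, with vectors $\nu_h$
and nondecreasing functions $\tau_h:\R\to[-\infty,\infty)$.
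\end{defn}

The term ``union bound'' follows \citet{ye}. A linear form is the local version
of a smooth estimand, and the $\tau_h$ appear because quantiles commute with
monotone maps. Many bounds are an identified quantity plus a bound on its bias.
For these the definition says that $f$ is, up to a negligible error, a supremum
of estimands to which the delta method applies uniformly.

\begin{ppn}\label{ppn:smooth}
Let $\theta_0=(x_0,y_0)$ and $f(x,y)=y+g(x)$, with $g$ Lipschitz on $\R^{d-1}$.
Then $f$ is an asymptotic union bound if and only if, for every $\delta_n\to0$,
there are families $\{g_n^{(h)}\}_h$ of $C^2$ functions such that
\[
\sup_{h,x}|\nabla g_n^{(h)}|=O(1),\qquad
\sup_{h,x}\|\nabla^2g_n^{(h)}\|=o(\sqrt n),\qquad
\sup_{|x-x_0|\le\delta_n}\Big|g-\sup_hg_n^{(h)}\Big|=o(n^{-1/2}).
\]
\end{ppn}

\section{Coverage of the Percentile Bootstrap}
\label{sec:coverage}

\subsection{Reduction to a Gaussian Problem}

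Let $Z$ and $Z^*$ be independent $N(0,\Sigma)$ vectors. For a set $K$ write
$p_K(u)=\P(u+Z^*\in K)$.

\begin{lem}\label{lem:limit}
Under Assumptions~\ref{as:f} and~\ref{as:clt},
\[
C(\alpha,\Sigma)=\inf_K\P\{p_K(Z)\le1-\alpha\}\ \le\ 1-\alpha,
\]
where the infimum is over tangent sets.
\end{lem}

\subsection{The Converse}

Our first theorem identifies the bounds for which the percentile bootstrap can
be used without knowledge of $\Sigma$.

\begin{thm}[Nominal or Zero Coverage]\label{thm:main}
Under Assumptions~\ref{as:f} and~\ref{as:clt}, the following are equivalent.
\begin{itemize}
\item[(a)] $f$ is an asymptotic union bound at $\theta_0$.
\item[(b)] $\displaystyle\liminf_{\theta\to\theta_0,\ u\to0}
\frac{\max\{f(\theta+u),f(\theta-u)\}-f(\theta)}{|u|}\ge0$.
\item[(c)] $C(\alpha,\Sigma)=1-\alpha$ for every $\alpha\in(0,1)$ and every
$\Sigma\succ0$.
\item[(d)] $\inf_{\Sigma\succ0}C(\alpha,\Sigma)>0$ for some $\alpha\in(0,1)$.
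\item[(e)] For some $\Sigma\succ0$, the limit $U_n$ is valid at every
$\alpha\in(0,1)$.
\end{itemize}
\end{thm}

That (a) implies (c) is ZSB's argument carried out in the limit. The new content
lies in the reverse implications. Condition (b) can be checked without finding
a representation of $f$. For example, in Remark~\ref{rmk:zsb} we have
$f(\theta+u)+f(\theta-u)\ge2f(\theta)-O(|u|^2)$.

In (d) the limit in $n$ is taken with $\Sigma$ fixed and nonsingular. Zero
coverage is therefore not caused by the ordinary curvature of a smooth function,
since every $C^1$ function satisfies (b).

\subsection{One Covariance Matrix and One Level}

Condition (d) involves ill-conditioned matrices, and (e) involves confidence
levels near zero. An application has a single $\Sigma$ and a single $\alpha$.
In that case validity constrains the sum of the principal curvatures.

\begin{defn}[Mean Convexity]\label{def:mc}
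Let $K$ be open and $u\in\partial K$. A \emph{test function} at $u$ is a function
$\zeta$ that is $C^2$ near $u$, with $\zeta(u)=0$, $\nabla\zeta(u)\neq0$, and
$\{\zeta<0\}\subseteq K$ near $u$. The set $K$ is \emph{$\Sigma$-mean convex}
if, for all such $u$ and $\zeta$,
\[
\tr(\Sigma\nabla^2\zeta)-
\frac{\nabla\zeta^\top\Sigma\,\nabla^2\zeta\,\Sigma\,\nabla\zeta}
{\nabla\zeta^\top\Sigma\,\nabla\zeta}\ \ge\ 0\qquad\text{at }u .
\]
\end{defn}

Call $f$ \emph{piecewise smooth} if there are finitely many $C^1$ functions such
that, at each point near $\theta_0$, $f$ equals one of them. This includes all
finite combinations of sums, maxima and minima of smooth estimands. The lower
percentile limit for $f$ is minus the upper limit for $-f$.

\begin{thm}\label{thm:single}
Suppose Assumptions~\ref{as:f} and~\ref{as:clt} hold and $U_n$ is valid at one
pair $(\alpha,\Sigma)$.
\begin{itemize}
\item[(a)] Every tangent set is $\Sigma$-mean convex.
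\item[(b)] If $f$ is piecewise smooth or $d\le2$, then $f$ is an asymptotic
union bound.
\item[(c)] If the lower limit is also valid at some level for the same $\Sigma$,
then every tangent set is a half-space. The coverage of each limit then converges
to its nominal value along every $\theta_n\to\theta_0$, for all levels and all
$\Sigma\succ0$.
\end{itemize}
\end{thm}

By (b), the maxima in a piecewise smooth bound never compensate for a failure of
condition (b) of Theorem~\ref{thm:main}. By (c), a percentile interval that is
conservative in one tail along some sequence must undercover in one of its tails
along some sequence. The proof of (c) shows that two-sided validity makes the
boundary of each tangent set a minimal surface.

\begin{remark}
The conclusion of (c) is weaker than differentiability. Near the origin, let
$f(x,y)=y+x\sin\log\log(1/|x|)$. The derivative in $x$ is bounded and even, and
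it changes by $o(1)$ when $x\to0$ is multiplied by a fixed constant. So all
tangents are linear, although $f$ has no directional derivative along the
$x$-axis at the origin. Such functions are smooth in the sense of
\citet{zygmund}.
\end{remark}

\section{Extensions}
\label{sec:extensions}

\subsection{The Minimax Inequality without a Supremum}

To first order, \eqref{eq:minimax} says that $U_n\ge V_n$. This statement makes
sense for any bound. The next result shows that its case $\alpha=1/2$ implies
all the cases with smaller $\alpha$.

\begin{thm}\label{thm:median}
Under Assumptions~\ref{as:f} and~\ref{as:clt}, for a given $\Sigma$, the
following are equivalent.
\begin{itemize}
\item[(a)] $\liminf_n\P_{\theta_n}\{f(\hat\theta_n)\ge f(\theta_n)\}\ge1/2$ for
every $\theta_n\to\theta_0$.
\item[(b)] $U_n\ge V_n-o_{\P}(n^{-1/2})$ for every $\alpha\le1/2$, along every
$\theta_n\to\theta_0$.
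\end{itemize}
Either condition implies that $U_n$ is valid at $(\alpha,\Sigma)$ for every
$\alpha\le1/2$.
\end{thm}

This is a strict extension of ZSB's sufficient condition.

\begin{thm}\label{thm:example}
Let $\kappa\ge1$ and $a=1/(6\kappa)$. Let $g$ be either of the functions
\[
|x|\,(1+a\sin\log|x|),\quad x\in\R^2,\qquad\text{or}\qquad
|x|-\Big(\frac12+a\Big)\frac{x_1^2}{|x|},\quad x\in\R^3,
\]
with $g(0)=0$. For sufficiently small $\varepsilon>0$, depending on $\kappa$, the
bound $f(x,y)=y+\varepsilon g(x)$ satisfies Assumption~\ref{as:f} at
$\theta_0=0$ and is not an asymptotic union bound. Nevertheless $U_n$ is valid
for every $\alpha\le1/2$ and every $\Sigma$ with condition number at most
$\kappa$.
\end{thm}

Adding unused coordinates gives examples for every $d\ge3$. Hence the
restrictions in Theorem~\ref{thm:single}(b) cannot be dropped. In
Theorem~\ref{thm:main}, condition (d) cannot be limited to a bounded condition
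number, and condition (e) cannot be limited to $\alpha\le1/2$.

\subsection{The Cost of the Minimax Inequality}

ZSB saw no sign of conservativeness from \eqref{eq:minimax} in their
simulations. We now determine the largest possible loss. A sensitivity analysis
concludes that the estimand is below a threshold $c_n$ when the upper limit is
below $c_n$, so we compare the probabilities of this event.

\begin{thm}\label{thm:half}
Let $\alpha\le1/2$.
\begin{itemize}
\item[(a)] Suppose Assumptions~\ref{as:f} and~\ref{as:clt} hold and $f$ is an
asymptotic union bound. For all $\theta_n\to\theta_0$, all real $c_n$ and all
$\omega\ge1/2$,
\[
\liminf_n\P_{\theta_n}(V_{\lfloor n/2\rfloor}<c_n)\ge\omega
\quad\Longrightarrow\quad
\liminf_n\P_{\theta_n}(U_n<c_n)\ge\omega .
\]
\item[(b)] Let $\rho\in(1/2,1]$, $f(\theta)=\max_{j\le d}\theta_j$, $\theta_0=0$
and $\Sigma=I$. There are thresholds $c_{n,d}$ such that
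\[
\lim_{d\to\infty}\lim_{n\to\infty}\P_{\theta_0}(V_{\lfloor\rho n\rfloor}<c_{n,d})=1,
\qquad
\lim_{d\to\infty}\lim_{n\to\infty}\P_{\theta_0}(U_n<c_{n,d})=0 .
\]
\end{itemize}
\end{thm}

In this sense, a procedure whose limit is at least the Wald limit of every
sensitivity model can improve on the percentile bootstrap by at most a factor of
two in sample size.

\section{Discussion}
\label{sec:discussion}

\subsection{Inference for Nondifferentiable Functionals}

\citet{dumbgen} described the limit of the bootstrap for directionally
differentiable functions. In that class, and with a Gaussian limit,
\citet{fang} showed that the bootstrap is consistent only when the derivative is
linear. \citet{hirano} ruled out locally quantile-unbiased estimators at a kink,
and \citet{kitagawa} showed that posterior distributions share the behavior of
the bootstrap. Inconsistency and the absence of exact limits both leave room for
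conservative limits such as that of ZSB. \citet{romano} gave general sufficient
conditions for uniform validity of resampling methods.

Condition (a) of Theorem~\ref{thm:median} is the half-median unbiasedness of
\citet{clr}. \citet{hulc} built confidence sets from a median condition by
splitting the sample. Theorem~\ref{thm:median} shows that, in our setting, the
condition also suffices for the ordinary percentile limit.

\subsection{Curvature and Bootstrap Probabilities}

\citet{efron} found that mean curvature governs the second-order error of the
bootstrap probability of a smooth region. The expansion in
Lemma~\ref{lem:curv} is a version of theirs. It affects first-order coverage
here because every rescaling of a tangent is again a tangent. \citet{martin}
showed that Gaussian posterior probabilities are miscalibrated for nonlinear
hypotheses with convex complement, which corresponds to a pure minimum.

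Two further ideas in our proofs come from geometric analysis. They are the link
between Gaussian medians and mean curvature \citep{evans}, and the
superharmonicity of the distance function in a mean convex domain \citep{lewis}.
We prove the versions that we need.

\subsection{Limitations}

The results concern finite-dimensional parameters and bounds without critical
points. The necessity statements use the local uniformity in
Definition~\ref{def:valid}, which is stronger than the pointwise coverage stated
by ZSB. For a single pair $(\alpha,\Sigma)$, with $d\ge3$ and $f$ not piecewise
smooth, we have a necessary condition and, for $\alpha\le1/2$, a sufficient one.
We have not closed the gap between them.

\section{Example: Sharp Bounds in the Marginal Sensitivity Model}
\label{sec:example}

Let $Y$ be binary, let $X$ take finitely many values $j$, and let $\Lambda>1$.
Put $\pi_j=\P(X=j)$, $e_j=\P(A=1\mid X=j)$ and $p_j=\P(Y=1\mid A=1,X=j)$. Assume
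$\pi_j>0$ and $e_j,p_j\in(0,1)$. Let $\theta$ collect the free parameters among
these, estimated by sample proportions.

The marginal sensitivity model confines the likelihood ratio of $Y$ between
nonrespondents and respondents in each stratum to $[\Lambda^{-1},\Lambda]$
\citep{tan,dorn}. The sharp upper bound on $\E Y$ is therefore
\begin{equation}\label{eq:sharp}
f(\theta)=\sum_j\pi_j\Big[e_jp_j+(1-e_j)
\min\Big\{\Lambda p_j,\ 1-\frac{1-p_j}{\Lambda}\Big\}\Big].
\end{equation}

\begin{cor}\label{cor:sharp}
For each $\alpha\in(0,1)$, the percentile limit for \eqref{eq:sharp} is valid at
$\theta_0$ if and only if $p_j\ne1/(1+\Lambda)$ for all $j$. If some $p_j$ equals
$1/(1+\Lambda)$, the percentile limit is also invalid, at every level, for every
bound $\tilde f$ that satisfies Assumption~\ref{as:f} and
$\tilde f(\theta)-f(\theta)=o(|\theta-\theta_0|)$.
\end{cor}

ZSB's bound is covered at all such distributions, but it is not sharp. The
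corollary shows that at the exceptional ones no fixed bound satisfying
Assumption~\ref{as:f} is both sharp to first order and covered by its percentile
limit. Every stratum with $p_j<1/2$ produces an exceptional value
$\Lambda=(1-p_j)/p_j$. There is no conflict with the bootstrap theory of
\citet{dorn}, which assumes a continuous outcome.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

By the Arzel\`a--Ascoli theorem, every sequence $f_{\theta_k,r_k}$ with
$\theta_k\to\theta_0$ and $r_k\downarrow0$ has a subsequence that converges to a
tangent. We record three properties of tangents.

\smallskip\noindent
(T1) A tangent $F$ is Lipschitz and satisfies $F(u+tv)\ge F(u)+t$ for all $u$ and
all $t\ge0$. Write $u=(x,y)$ in orthonormal coordinates with $y$ along $v$. Then
every set $\{F<c\}$ has the form $\{y+G(x)<0\}$ with $G$ Lipschitz on
$\R^{d-1}$, and its boundary is $\{F=c\}$.

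\smallskip\noindent
(T2) If $F=\lim f_{\theta_k,r_k}$, then $F_{u,s}=\lim f_{\theta_k+r_ku,\,sr_k}$
is a tangent. So if $K=\{F<c\}$, $u\in\partial K$ and $s>0$, then $(K-u)/s$ is a
tangent set.

\smallskip\noindent
(T3) The function $f$ is an asymptotic union bound if and only if all tangent
sets are convex. Indeed, a supremum as in Definition~\ref{def:union} has convex
sublevel sets. Conversely, if tangent sets are convex, then by (T2) so is every
$\{F<c\}$. For unit vectors $\nu$ let
$\tau_\nu(t)=\inf\{F(w):\nu^\top w\ge t\}$. Then $\tau_\nu(\nu^\top u)\le F(u)$,
with equality when $\nu$ separates $u$ from the open convex set $\{F<F(u)\}$.

\smallskip
All our notions are preserved by invertible linear changes of $\theta$. When
$\Sigma$ is fixed we therefore take $\Sigma=I$ and say ``mean convex''. The letter
$\xi$ denotes a standard normal variable.

We use four classical theorems. Let $\gamma$ be standard Gaussian measure, let
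$B$ be the closed unit ball, and let
\[
\mathcal Mw=\tr\Big[\Big(I-\frac{\nabla w\nabla w^\top}{1+|\nabla w|^2}\Big)
\nabla^2w\Big]
\]
be the minimal surface operator.
\begin{itemize}
\item \emph{Gaussian isoperimetry} \citep{borell}. For Borel $E$ and $t\ge0$,
$\gamma(E+tB)\ge\Phi(\Phi^{-1}(\gamma(E))+t)$.
\item \emph{Ehrhard's inequality} \citep{ehrhard}. For nonempty open convex
sets $E_0,E_1$, the function
$\lambda\mapsto\Phi^{-1}(\gamma((1-\lambda)E_0+\lambda E_1))$ is concave on
$[0,1]$.
\item \emph{The Dirichlet problem} (\citealp{jenkins};
\citealp[Chapter~16]{gt}). On a ball, for any continuous boundary values, the
equation $\mathcal Mw=0$ has a solution that is $C^2$ inside and continuous up to
the boundary.
\item \emph{Moser's theorem} \citep{moser}. An entire $C^2$ solution of
$\mathcal Mw=0$ with bounded gradient is affine.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:limit}}

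For a tangent $F$, (T1) shows that $F(u+Z^*)$ has a continuous and strictly
increasing distribution function. Let $q_F(u)$ be its $(1-\alpha)$-quantile, and
let $m_F(u)=\max\{F(u+w):w^\top\Sigma^{-1}w\le z^2\}$. Both functions are
Lipschitz and increase at a linear rate along $v$. Hence $F(Z)$, $q_F(Z)$ and
$m_F(Z)$ have no atoms.

Let $\theta_n\to\theta_0$. Every subsequence has a further subsequence on which
$F_n=f_{\theta_n,n^{-1/2}}$ converges to a tangent $F$. The variable
$\sqrt n\{U_n-f(\theta_n)\}$ is the conditional $(1-\alpha)$-quantile of
\[
F_n\big(\sqrt n(\hat\theta_n-\theta_n)+\sqrt n(\hat\theta_n^*-\hat\theta_n)\big).
\]
Quantiles are continuous under weak convergence to a strictly increasing
distribution function. Assumption~\ref{as:clt} and the extended continuous
mapping theorem therefore give, along the subsequence,
\begin{equation}\label{eq:joint}
\sqrt n\big(f(\hat\theta_n)-f(\theta_n),\ U_n-f(\theta_n),\ V_n-f(\theta_n)\big)
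\ \Rightarrow\ \big(F(Z),\,q_F(Z),\,m_F(Z)\big).
\end{equation}
So the coverage tends to $\P\{q_F(Z)\ge0\}=\P\{p_K(Z)\le1-\alpha\}$, where
$K=\{F<0\}$.

Every tangent arises in this way. Given $F=\lim f_{\vartheta_k,r_k}$, pass to a
subsequence on which $n_k=\lceil r_k^{-2}\rceil$ is strictly increasing. Put
$\theta_{n_k}=\vartheta_k$, and $\theta_n=\theta_0$ for other $n$. Since
$r_k\sqrt{n_k}\to1$, we have $F_{n_k}\to F$. This proves the formula for $C$.

Finally, by Rademacher's theorem $f$ is differentiable at some points
$\vartheta_k\to\theta_0$. Taking $r_k$ small enough and passing to a subsequence
gives a linear tangent. Its tangent set $K$ is a half-space through the origin,
so $p_K(Z)$ is uniform on $(0,1)$. Hence $C\le1-\alpha$. \qed

\subsection{Proof of Proposition~\ref{ppn:smooth}}

Here the tangents have the form $y+G(x)$, so by (T3) we must characterize the
convexity of all the functions $G$.

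Suppose the families exist. As just shown, each $G$ is a subsequential limit of
$g_{x_n,n^{-1/2}}$ with $x_n\to x_0$. Take $\delta_n=|x_n-x_0|+n^{-1/4}$. After
rescaling, the $g_n^{(h)}$ have Hessians $o(1)$ and their supremum differs from
$g$ by $o(1)$ on bounded sets. So $G$ is midpoint convex, hence convex.

Conversely, suppose all $G$ are convex, and let $L>0$ be a Lipschitz constant of
$g$. Consider the uniform distance on $4B$ from $g_{x,r}$ to the compact set of
convex $L$-Lipschitz functions vanishing at $0$. Let $\eta_n$ be its supremum over
$|x-x_0|\le\delta_n$ and $0<r\le n^{-1/4}$. By compactness, $\eta_n\to0$. Choose
$r_n\le n^{-1/4}$ with $\sqrt n\,r_n\to\infty$ and $\sqrt n\,r_n\eta_n\to0$. For
$h\in\R^{d-1}$ define
\[
g_n^{(h)}(x)=a_{n,h}-2L\sqrt{r_n^2+|x-h|^2},
\]
where $a_{n,h}$ is the largest constant for which $g_n^{(h)}\le g$. The gradient
is at most $2L$ and the Hessian is at most $2L/r_n$ in norm.

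Fix $x$ with $|x-x_0|\le\delta_n$. A subgradient at $0$ of the nearest convex
function gives a vector $p$ with $|p|\le L$ and
$p^\top u\le g_{x,r_n}(u)+\eta_n$ on $4B$. Solve $2Lb/\sqrt{1+|b|^2}=p$, so that
$|b|\le1/\sqrt3$. The concave function
\[
c(u)=2L\big(\sqrt{1+|b|^2}-\sqrt{1+|u-b|^2}\big)
\]
satisfies $c(u)\le p^\top u$ everywhere and
$c(u)\le-2L(|u|-\sqrt3)\le-L|u|$ outside $4B$. Hence
$c-\eta_n\le g_{x,r_n}$ everywhere. With $h=x+r_nb$, this gives
$g_n^{(h)}(x)\ge g(x)-r_n\eta_n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{(a)$\Leftrightarrow$(b).} If (b) holds, every tangent satisfies
$F(u)\le\max\{F(u+w),F(u-w)\}$. Its closed sublevel sets are then midpoint convex,
hence convex, and (T3) gives (a). If (b) fails along $(\theta_k,u_k)$, take
$r_k=|u_k|$. A subsequence yields a tangent $F$ and a unit vector $e$ with
$F(e)<0$ and $F(-e)<0$. Since $F(0)=0$, its tangent set is not convex.

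\smallskip
\emph{(a)$\Rightarrow$(c).} A convex tangent set $K$ is open and excludes the
origin, so $K\subseteq\{u:\nu^\top u<0\}$ for some $\nu\ne0$. Then
$p_K(Z)\le\Phi(-\nu^\top Z/\sqrt{\nu^\top\Sigma\nu})$, and the right side is
uniform on $(0,1)$. Apply Lemma~\ref{lem:limit}. Clearly (c) implies (d) and (e).

\smallskip
\emph{(d)$\Rightarrow$(a).} Suppose a tangent set $\{y+G(x)<0\}$ is not convex.
Then for some $x_0$ and $w$, the function $k(t)=G(x_0+tw)$ exceeds its chord
$\ell$ somewhere on $[0,1]$. For small $\eta>0$, the function
$k(t)-\ell(t)-\eta t(1-t)$ has a positive maximum on $[0,1]$, attained at an
interior point $t_0$. So there are $c\in\R$ and $\delta>0$ with
\begin{equation}\label{eq:parabola}
k(t_0+t)\le k(t_0)+ct-\eta t^2\qquad\text{for }|t|\le\delta .
\end{equation}
Move the boundary point $(x_0+t_0w,-k(t_0))$ to the origin. By (T2) we obtain a
tangent set $K$ that contains $te$ for $0<|t|\le\delta$, where $e=(w,-c)$.

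Take $\Sigma=s^2ee^\top+\varepsilon^2I$. By Lemma~\ref{lem:limit} and Markov's
inequality,
\[
C(\alpha,\Sigma)\le\P\{1-p_K(Z)\ge\alpha\}\le\alpha^{-1}\P(Z+Z^*\notin K).
\]
As $\varepsilon\to0$, $Z+Z^*$ converges in distribution to $\sqrt2s\xi e$.
Because $K$ is open, the upper limit of the right side is at most
$\alpha^{-1}\P(\sqrt2s|\xi|>\delta)$. This tends to zero with $s$, so (d) fails.

\smallskip
\emph{(e)$\Rightarrow$(a).} Take $\Sigma=I$ and a tangent set $K$. Validity at
$\alpha=\Phi(t)$ gives $\P\{p_K(Z)\le\Phi(-t)\}\ge\Phi(-t)$. For large $t$ we have
$\P(|Z|^2>t^2+\sqrt t)<\Phi(-t)$. Hence there is a point $u_t$ with
\[
|u_t|^2\le t^2+\sqrt t\qquad\text{and}\qquad
p_K(u_t)\le\Phi(-t)\le e^{-t^2/2}.
\]
Fix $w\in K$. Integrating the Gaussian density over a ball in $K$ centered at $w$
and using Jensen's inequality gives $p_K(u)\ge c_we^{-|w-u|^2/2}$ for all $u$,
with $c_w>0$. Thus $|w-u_t|^2\ge t^2+2\log c_w$. It follows that $|u_t|/t\to1$
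and that
\[
2w^\top u_t\le|w|^2+\sqrt t-2\log c_w .
\]
Any limit point $\nu$ of $u_t/t$ is therefore a unit vector with
$\nu^\top w\le0$ for all $w\in K$.

By (T2), $K=\{y+G(x)<0\}$ has such a supporting hyperplane at every boundary
point. None of them is parallel to $v$, since $G$ is finite on all of
$\R^{d-1}$. So $G$ has a subgradient everywhere and is convex. Now apply (T3).
\qed

\subsection{Proof of Theorem~\ref{thm:single}}

Take $\Sigma=I$. We begin with two lemmas.

\begin{lem}\label{lem:curv}
Suppose some tangent set is not mean convex. Then for every $\alpha\in(0,1)$
there is a tangent set $K$ with $\P(Z\in K)>1/2$ and
$\P\{p_K(Z)>1-\alpha\}>\alpha$.
\end{lem}

\begin{proof}
By (T2), some tangent set $K_1$ violates Definition~\ref{def:mc} at the origin,
with a test function $\zeta$. In this proof, rotate the coordinates $(x,y)$ so
that $\nabla\zeta(0)$ points along the $y$-axis. By the implicit function
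theorem, $\{\zeta<0\}$ is locally $\{y<w(x)\}$, where $w(0)=0$, $\nabla w(0)=0$
and $\Delta w(0)>0$. So there are $\delta>0$ and a symmetric matrix $H$ with
$\tr H>0$ such that the tangent set $K=K_1/s$ satisfies
\[
K\supseteq\{y<s\,x^\top Hx\}\cap(\delta/s)B\qquad\text{for all }s>0 .
\]
Let $s\to0$ and write $Z=(Z_x,Z_y)$. First,
\[
\P(Z\in K)\ge\E\Phi(sZ_x^\top HZ_x)-o(s)=\tfrac12+s\varphi(0)\tr H+o(s).
\]

Next let $u=(x,y)$ with $|u|\le s^{-1/8}$. The variable
$(x+Z_x^*)^\top H(x+Z_x^*)$ has mean $b(x)=x^\top Hx+\tr H$ and variance
$O(s^{-1/4})$. Taylor's theorem about the mean gives, uniformly in such $u$,
\[
p_K(u)\ge\Phi(-y+sb(x))-O(s^{7/4}).
\]
For small $s$, this exceeds $1-\alpha=\Phi(z)$ whenever
$-y+sb(x)\ge z+s^{3/2}$. Therefore
\[
\P\{p_K(Z)>1-\alpha\}\ge\E\Phi\big(-z+sb(Z_x)-s^{3/2}\big)-\P(|Z|>s^{-1/8})
=\alpha+2s\varphi(z)\tr H+o(s).
\]
Both claims follow for small $s$.
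\end{proof}

Call a continuous function \emph{piecewise affine} if at each point it equals one
of finitely many affine functions. By connectedness, it is affine on each open
cell cut out by the hyperplanes on which two of these functions agree.

\begin{lem}\label{lem:flat}
Let $F$ be a tangent whose tangent set is mean convex. If $F$ is piecewise affine
or $d\le2$, the tangent set is convex.
\end{lem}

\begin{proof}
Write the set as $\{y+G(x)<0\}$. If a $C^2$ function $w$ touches $G$ from above
at $x$, then $y+w$ is a test function. So mean convexity gives
\begin{equation}\label{eq:sub}
\mathcal Mw(x)\ge0\qquad\text{whenever $w$ touches $G$ from above at $x$.}
\end{equation}
The matrix multiplying $\nabla^2w$ in $\mathcal M$ is positive definite. Thus no
such $w$ has a nonzero negative semidefinite Hessian at $x$. The case $d=1$ is
trivial. If $d=2$ and $G$ is not convex, \eqref{eq:parabola} provides such a $w$,
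a contradiction.

Suppose $F$ is piecewise affine. The pieces that occur on open cells are strictly
increasing in $y$, and by continuity $F$ equals one of them at every point.
Solving for $y$ shows that $G$ is piecewise affine. If $G$ is not convex, it is
not convex on some line in general position, and on that line it has a concave
kink at a point $x$ lying on exactly one of its hyperplanes. Near $x$ we then have
$G=\min(\ell_1,\ell_2)$, where the affine functions $\ell_1,\ell_2$ agree at $x$
and have different gradients. The function
$w=(\ell_1+\ell_2)/2-(\ell_1-\ell_2)^2$ touches $G$ from above at $x$, again a
contradiction.
\end{proof}

Part (a) follows from Lemmas~\ref{lem:limit} and~\ref{lem:curv}.

For (b), suppose $f$ has $C^1$ pieces $f_j$ and $F=\lim f_{\theta_k,r_k}$. Then
\[
\{f_j(\theta_k+r_ku)-f(\theta_k)\}/r_k=c_{jk}+\nabla f_j(\theta_0)^\top u+o(1)
\]
for some constants $c_{jk}$. Along a subsequence each $c_{jk}$ converges in
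$[-\infty,\infty]$. Hence $F$ is piecewise affine, with pieces given by the finite
limits. Part (a), Lemma~\ref{lem:flat} and (T3) now prove (b).

For (c), let $\{y+G(x)<0\}$ be a tangent set. Part (a) gives \eqref{eq:sub}.
Applied to $-f$, it also gives $\mathcal Mw(x)\le0$ whenever $w$ touches $G$ from
below at $x$. On any ball, let $w$ solve $\mathcal Mw=0$ with boundary values $G$.

Suppose $G-w$ has a positive maximum. Choose a smaller concentric ball that
contains a maximizer and on whose boundary $G-w$ is below half of the maximum. On
its closure $w$ is $C^2$, and uniformly there
\[
\mathcal M(w-\eta e^{Nx_1})=-\eta e^{Nx_1}
\Big\{N^2\Big(1-\frac{(\partial_1w)^2}{1+|\nabla w|^2}\Big)+O(N)\Big\}+O_N(\eta^2).
\]
This is negative if $N$ is large and then $\eta>0$ is small. For small $\eta$,
the function $G-w+\eta e^{Nx_1}$ still has an interior maximum, which contradicts
\eqref{eq:sub}. So $G\le w$, and symmetrically $G\ge w$.

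Thus $G$ is an entire Lipschitz $C^2$ solution of $\mathcal MG=0$, and it is
affine by Moser's theorem. For a half-space $K$ through the origin, $p_K(Z)$ is
uniform for every $\Sigma$. The last assertion follows from \eqref{eq:joint}.
\qed

\subsection{Proof of Theorem~\ref{thm:median}}

Take $\Sigma=I$. By \eqref{eq:joint} and (T2), condition (a) is equivalent to
\begin{equation}\label{eq:H}
\P\{F(u+sZ)\ge F(u)\}\ge\tfrac12\qquad
\text{for all tangents $F$, all $u$ and all $s>0$.}
\end{equation}
By \eqref{eq:joint} and continuity, (b) is equivalent to $q_F\ge m_F$ on $\R^d$
for all tangents and all $\alpha\le1/2$. For $\alpha=1/2$ this says at the origin
that $F(Z)$ has a nonnegative median. So (b) implies (a).

Now assume \eqref{eq:H}. Fix a tangent $F$ and a real $c$. Let $K=\{F<c\}$, and
let $D$ be the distance to the complement of $K$. By Lemma~\ref{lem:curv} and
(T2), $K$ is mean convex.

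\smallskip
\emph{Step 1: if a $C^2$ function $\zeta$ touches $D$ from below at $u\in K$, then
$|\nabla\zeta(u)|=1$ and $\Delta\zeta(u)\le0$.}

Let $\bar u$ be a point outside $K$ nearest to $u$, and put
$\nu=(u-\bar u)/|u-\bar u|$. Near $u$ we have $\zeta\le|\cdot-\bar u|$, with
equality at $u$. Hence $\nabla\zeta(u)=\nu$ and
$\nu^\top\nabla^2\zeta(u)\nu\le0$.

If $w$ is small and $\bar u+w\notin K$, then
$\zeta(u+w)\le D(u+w)\le|u-\bar u|=\zeta(u)$. Therefore
$\bar u+w\mapsto\zeta(u)-\zeta(u+w)$ is a test function at $\bar u$. Mean
convexity gives $\Delta\zeta(u)\le\nu^\top\nabla^2\zeta(u)\nu\le0$.

\smallskip
\emph{Step 2: $\P(u+Z\notin K)\ge\Phi(-D(u))$ for all $u$.}

The function $P(s,u)=\P(u+\sqrt sZ\notin K)$ is smooth for $s>0$ and satisfies
$\partial_sP=\frac12\Delta P$. By \eqref{eq:H}, $P\ge1/2$ outside $K$. For
$\eta>0$ define on $(0,1]\times\R^d$
\[
W(s,u)=\Phi\Big(-\frac{D(u)+\eta}{\sqrt s}\Big)-P(s,u)-\eta\{|u|^2+(d+1)s\}.
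\]
Suppose $W^*=\sup W>0$. We have $W\le\Phi(-\eta/\sqrt s)$, and $W<0$ when $|u|$ is
large or $u\notin K$. So the supremum is attained at a point $(s_0,u_0)$ with
$u_0\in K$.

Put $\tilde P=P+\eta\{|u|^2+(d+1)s\}+W^*$. Its value at $(s_0,u_0)$ lies in
$(0,1/2)$, so near that point we can define a smooth function $\zeta$ by
$\tilde P=\Phi(-(\zeta+\eta)/\sqrt s)$. Then $\zeta(s,u)\le D(u)$ for $s\le1$,
with equality at $(s_0,u_0)$. At that point $\partial_s\zeta\ge0$, and Step 1
gives $|\nabla\zeta|=1$ and $\Delta\zeta\le0$. Direct differentiation there
yields
\[
\eta=\Big(\partial_s-\frac12\Delta\Big)\tilde P
=\frac1{\sqrt s}\,\varphi\Big(\frac{\zeta+\eta}{\sqrt s}\Big)
\Big\{-\partial_s\zeta+\frac12\Delta\zeta
+\frac{\zeta+\eta}{2s}\big(1-|\nabla\zeta|^2\big)\Big\}\le0,
\]
a contradiction. Hence $W\le0$. Set $s=1$ and let $\eta\to0$.

\smallskip
\emph{Step 3.} Given $u$, take $c=m_F(u)$. Then $D(u)\le z$, so Step 2 gives
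$\P\{F(u+Z)\ge c\}\ge\alpha$. That is, $q_F(u)\ge m_F(u)$, which proves (b).
Finally, $\{F\ge0\}$ has Gaussian measure at least $1/2$ by \eqref{eq:H}.
Isoperimetry gives
\[
\P\{q_F(Z)\ge0\}\ge\P\{m_F(Z)\ge0\}=\gamma(\{F\ge0\}+zB)\ge\Phi(z)=1-\alpha .
\]
This proves validity. \qed

\subsection{Proof of Theorem~\ref{thm:example}}

Both functions $g$ are Lipschitz and are smooth away from the origin, so
Assumption~\ref{as:f} holds. For the first, with $t=\log|x|$, the eigenvalues of
$|x|\nabla^2g$ are
\[
a(\cos t-\sin t)\qquad\text{and}\qquad1+a(\sin t+\cos t).
\]
For the second, with $\tau=\frac12+a$ and $c=x_1/|x|$, they are $0$, $1+\tau c^2$
and $-2a+3\tau c^2$. In both cases $g$ is not convex, $|x|\,\|\nabla^2g\|$ is
bounded, and
\begin{equation}\label{eq:trace}
\tr\big(S\nabla^2g(x)\big)\ge\frac1{2|x|}\qquad
\text{whenever }I\preceq S\preceq\kappa I .
\end{equation}
Since $g(e^{-2\pi}x)=e^{-2\pi}g(x)$, the function $f$ is one of its own tangents.
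Its tangent set is not convex, so $f$ is not an asymptotic union bound.

We show that $\P\{f(\theta+sZ)\ge f(\theta)\}\ge1/2$ for all $\theta=(x,y)$ and
$s>0$. This inequality passes to tangents by Fatou's lemma, so
Theorem~\ref{thm:median} will finish the proof. We may scale $\Sigma$ so that
$I\preceq\Sigma\preceq\kappa I$. Below, $c_1,C_1,C_2$ are positive constants
depending only on $\kappa$.

Write $Z=(Z_x,Z_y)$ and $Z_y=\sigma(T+\xi)$, where $T$ is linear in $Z_x$ and
$\xi$ is independent of $Z_x$. Then $1\le\sigma^2\le\kappa$ and
$\operatorname{Var}T\le\kappa$. Put
\[
R=\frac{g(x+sZ_x)-g(x)}s,\qquad R_0=\nabla g(x)^\top Z_x,\qquad
m=\frac s{|x|+s},
\]
with $R_0=0$ if $x=0$. We have $|R-R_0|\le C_1m(1+|Z_x|^2)$. This follows from
Taylor's theorem when $|x|>s$ and $s|Z_x|\le|x|/2$, and from the Lipschitz bound
otherwise.

Let $\Psi(t,w)=\Phi(t+w)-\frac12-\varphi(t)w$. Then
\[
\P\{f(\theta+sZ)\ge f(\theta)\}-\frac12
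=\frac\varepsilon\sigma\,\E[\varphi(T)R]+\E\Psi(T,\varepsilon R/\sigma).
\]
The function $\Psi$ is odd in $(t,w)$, so $\E\Psi(T,\varepsilon R_0/\sigma)=0$.
Since $|\partial_w\Psi|\le|w|$, the last term is at most $C_2\varepsilon^2m$ in
absolute value.

Weighting by $\varphi(T)$ turns the law of $Z_x$ into its conditional law given
$Z_y=0$. That law is $N(0,S)$ with $I\preceq S\preceq\kappa I$; let $\tilde Z$
have this distribution. The gradient of $g$ is bounded and $x$ has dimension at
least two, so the distributional Hessian of $g$ has no mass at the origin. The
heat equation, \eqref{eq:trace} and Jensen's inequality give
\[
\E g(x+s\tilde Z)-g(x)
=\frac12\int_0^{s^2}\E\tr\big(S\nabla^2g(x+\sqrt t\,\tilde Z)\big)\,dt
\ \ge\ \frac{s^2}{4(|x|+s\sqrt{3\kappa})}.
\]
Also $\E\varphi(T)\ge\{2\pi(1+\kappa)\}^{-1/2}$. Thus
$\sigma^{-1}\E[\varphi(T)R]\ge c_1m$, and any $\varepsilon\le c_1/C_2$ works.
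\qed

\subsection{Proof of Theorem~\ref{thm:half}}

(a) Take $\Sigma=I$. It suffices to consider subsequences on which
$f_{\theta_n,n^{-1/2}}\to F$ and
$\sqrt n\{c_n-f(\theta_n)\}\to c\in[-\infty,\infty]$. By tightness, $c=-\infty$
contradicts the hypothesis and $c=\infty$ gives power one. So let $c$ be finite.
The set $K=\{F<c\}$ is convex.

Assumption~\ref{as:clt}, applied separately to even and odd $n$, shows as in
\eqref{eq:joint} that the power of $V_{\lfloor n/2\rfloor}$ tends to $\gamma(E)$,
where $E=\{u:\sqrt2(u+zB)\subseteq K\}$. Write $\gamma(E)=\Phi(a)$, so that
$\Phi(a)\ge\omega$ and $a\ge0$. Put $\psi=\Phi^{-1}\circ p_K$. Since
$E+zB\subseteq K/\sqrt2$, isoperimetry gives
\begin{equation}\label{eq:iso}
\Phi(a+z)\le\P(Z+Z^*\in K)=\E\Phi(\psi(Z)).
\end{equation}

By Ehrhard's inequality $\psi$ is concave, and by (T1) it takes every real value.
A second use of Ehrhard's inequality shows that
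$J(t)=\Phi^{-1}(\P\{\psi(Z)>t\})$ is concave. It is also finite and strictly
decreasing. The power of $U_n$ tends to $\P\{q_F(Z)<c\}=\Phi(b)$, where $b=J(z)$.

Choose $k>0$ with $J(t)\le b-k(t-z)$ for all $t$. Then $\psi(Z)$ is stochastically
smaller than $z+(b+\xi)/k$, so
\[
\E\Phi(\psi(Z))\le\Phi\Big(\frac{kz+b}{\sqrt{1+k^2}}\Big)
\le\Phi\Big(z+\frac b{\sqrt{1+k^2}}\Big).
\]
With \eqref{eq:iso}, this gives $b\ge a\sqrt{1+k^2}\ge a$, as required.

\smallskip
(b) Choose $\lambda$ with $1/\rho<\lambda<2$, and put
$c_{n,d}=\sqrt{2\lambda\log d/n}$. Let $M_d=\max_jZ_j$, and recall that
$M_d/\sqrt{2\log d}\to1$ in probability. The limiting power of
$V_{\lfloor\rho n\rfloor}$ is $\P(M_d+z<\sqrt{2\lambda\rho\log d})$, which tends
to one. With $K=\{u:\max_ju_j<\sqrt{2\lambda\log d}\}$, the limiting power of
$U_n$ is
\[
\P\{p_K(Z)>1-\alpha\}\le\frac{\P(\sqrt2M_d<\sqrt{2\lambda\log d})}{1-\alpha},
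\]
which tends to zero. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

Assumption~\ref{as:clt} holds because $\theta$ is a smooth reparametrization of
positive cell probabilities. Assumption~\ref{as:f} holds with $v$ along any one
of the $p_j$. Let $\mathcal J=\{j:p_j=1/(1+\Lambda)\}$ at $\theta_0$. If
$\mathcal J$ is empty, $f$ is $C^1$ near $\theta_0$ and Theorem~\ref{thm:main}
applies.

Otherwise $f_{\theta_0,r}$ converges to
\[
F(u)=\ell(u)-\sum_{j\in\mathcal J}b_j|u_j|,\qquad
b_j=\tfrac12\pi_j(1-e_j)(\Lambda-\Lambda^{-1})>0,
\]
where $\ell$ is linear and $u_j$ is the coordinate corresponding to $p_j$. The
functions $\tilde f_{\theta_0,r}$ have the same limit.

Fix $j\in\mathcal J$. The coefficient in $\ell$ of the coordinate corresponding to
$e_j$ is $\pi_j(1-\Lambda)p_j\neq0$. So there is a vector $u$ with $u_j=1$ and
$\ell(u)=0$. Then $F(u)<0$ and $F(-u)<0$, while $F(0)=0$. The tangent set of this
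piecewise affine tangent is thus not convex. By Lemma~\ref{lem:flat} it is not
$\Sigma$-mean convex, and Theorem~\ref{thm:single}(a) rules out validity at every
level, for both $f$ and $\tilde f$. \qed

\end{document}
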